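# On the Power of Rewriting: Shorter Contexts and an Unconditional Separation for Any-Process Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Auto-Regressive Models (ARM) and Masked Diffusion Models (MDM) write each position once. The Any-Process MDM (AP-MDM) of Yang et al. (2025a) can also remask, insert and delete. They showed that it simulates a PRAM with context proportional to the PRAM's memory, which makes it stronger than ARM and MDM provided that $\mathsf P\ne\mathsf{PSPACE}$. We lower this context bound and prove a separation that needs no such assumption. An AP-MDM with fixed weights and vocabulary simulates any PRAM of work $W$ in context $O(n+W^{2/3}\log^{4/3}n)$, however much memory the PRAM uses. It likewise simulates every ARM or MDM of context $S$ in context $O(n)+\tilde O(S^{2/3})$. Both simulations may take exponentially many decoding steps. It follows that, for every polynomial $S\ge n$, some problem solved by AP-MDM in context $O(S)$ requires context $S^{3/2}/\log^{O(1)}n$ from ARM and MDM. Our main tool also simulates word-RAM time $t$ in space $\tilde O(t^{2/3})$, a polynomial saving in the random-access setting left open by Williams (2025). Finally, we prove the conjecture of Yang et al. that tracking an item through list edits is $\mathsf{NC}^1$-hard.

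## 1 Introduction

A long calculation needs less paper when it can be done with an eraser. Most language models have no eraser. An ARM appends tokens and an MDM fills masked positions, and in both cases an intermediate result occupies the context until generation ends.

Yang et al. (2025a) turned this observation into a theory. Consider a PRAM with $P$ processors, time $T$ and memory $S$. An MDM simulates it in context $O(PT)$ (their Theorem 1), whereas their AP-MDM needs only $O(S)$ (their Theorem 4). An MDM of context $S$ can in turn be simulated in time $\tilde O(S^3)$ (their Theorem 2). With polynomial context, MDM therefore stays within $\mathsf P$ while AP-MDM reaches $\mathsf{PSPACE}$.

This comparison has two gaps. AP-MDM saves context only when the simulated algorithm already reuses its memory. Moreover, the theorems do not prove that MDM needs more context on any problem, because linear space might be contained in cubic time. This leads to our first question:

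<p align="center"><i>Does rewriting save context even for computations that never reuse memory?</i></p>

**It does, and the saving is polynomial.** Williams (2025) proved a statement of this kind for multitape Turing machines, using the fact that tape heads move locally. Attention and random access have no such locality, and we give a simulation that does not need it. This also answers a second question:

<p align="center"><i>Can the advantage of any-process generation be proved without a complexity assumption?</i></p>

| | Yang et al. (2025a) | This paper |
|---|---|---|
| AP-MDM context for a PRAM of memory $S$ and work $W\le PT$ | $O(S)$ | $O(\min\{S,\;n+W^{2/3}\log^{4/3}n\})$ |
| Upper bound for an MDM of context $S$ | time $\tilde O(S^3)$ | space $\tilde O(S^{2/3})$ |
| AP-MDM versus ARM and MDM | conditional gap | unconditional gap, $O(S)$ versus $S^{3/2-o(1)}$ |
| $\mathsf{NC}^1$-hardness of tracking edits | conjectured | proved |

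**Scope.** The term $S$ in the minimum is the bound of Yang et al., attained in $O(T)$ steps. The new term is attained with exponentially many steps, as are their simulations of $\mathsf{PSPACE}$. We treat deterministic decoding, as their three theorems do.

## 2 Preliminary

Inputs are strings $\mathbf x\in\{0,1\}^n$. Bounds on context, memory, work and edits are polynomially bounded and computable from $1^n$ in logarithmic space. The notation $\tilde O$ hides powers of $\log n$. Space is measured in bits and excludes the read-only input.

**Generation Processes.** The initial state $\mathbf x_0$ is $\mathbf x$ followed by at most polynomially many masks $\mathsf M$. One step replaces each token $x_{t,i}$ by a segment $s_{t,i}$ of at most two tokens and concatenates the segments. The segments depend deterministically on $n$ and $\mathbf x_t$. So does the stopping rule, which continues, accepts or rejects. An *edit* is a pair $(t,i)$ with $s_{t,i}\ne(x_{t,i})$. The *context* is $\max_t|\mathbf x_t|$.

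- An **ARM** edits only the last position, by appending a token.
- An **MDM** replaces some masks by ordinary tokens, in any order and any number at a time.
- An **AP-MDM** predicts a token $y$ and three control bits at each position. If the *remask* bit is set, the position becomes $\mathsf M$. Otherwise a mask becomes $y$ and an ordinary token is kept. The *delete* bit removes a position that held a mask. The *insert* bit adds a mask after the position.

An ARM or MDM of context $S$ makes at most $S$ edits.

**Definition 1 (Admissible Process).** A process with weight strings $(\theta_n)$ of polynomial length is *admissible* if its tokens have $\log^{O(1)}n$ bits and a single machine computes its padding length, segments and stopping rule in space $\log^{O(1)}(n+|\mathbf x_t|)$. This machine has read-only access to $n$, $\theta_n$ and $\mathbf x_t$. The process is *uniform* if $\theta_n$ is empty, so that the machine computes the weights itself.

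Transformers of polylogarithmic depth, width and precision give admissible processes (Lemma 7). This includes the constant-depth, log-width, log-precision setting of Yang et al. We write $\mathsf{MDM}(S)$ and $\mathsf{APMDM}(S)$ for the languages decided in context $S$ by uniform Transformer models of the two kinds, in any number of steps.

**PRAM.** Processors run one fixed program synchronously. Each has its identifier and a constant number of registers of $\Theta(\log n)$ bits. Shared memory initially holds the input and is zero elsewhere, and the answer is left in a designated cell. We allow any word instruction computable in space $O(\log n)$, and we resolve concurrent writes in favor of the smallest identifier. This includes the CREW model of Yang et al. The *work* $W\le PT$ is the number of executed instructions. The memory $S$ includes the registers.

## 3 A Theory of Write-Once Generation

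### 3.1 Histories Need Not Be Stored

Every new token may depend on all earlier ones, so it seems that a simulator must keep them all. In fact it can work in much less space.

**Theorem 1 (Space Bound for ARM and MDM, Informal).** *A uniform admissible process that makes $E$ edits can be simulated in space $\tilde O(E^{2/3})$. In particular,*
$$\mathsf{MDM}(S)\subseteq\mathsf{SPACE}\big(\tilde O(S^{2/3})\big),$$
*and the same holds for ARM. The formal version is Theorem 8.*

**The bound is independent of the decoding order, the degree of parallelism and the attention pattern.**

### 3.2 Why Two Scales Suffice

View the history as $N$ bits, each computable in small space from the earlier ones. Cut it into *blocks* of $b$ bits, and collect $r$ consecutive blocks into a *group*.

A block is the unique string that passes $b$ consistency checks. Summing over all $2^b$ candidates expresses it as a polynomial in the earlier bits. Since the checks can be made in parallel, their degrees add rather than multiply. The method of Cook and Mertz (2024) then evaluates such polynomials in registers shared by all levels of a recursion, with only polylogarithmically many private bits per level.

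Registers for all earlier blocks would take $N$ bits. We keep registers for one group only, and recompute bits of earlier groups on demand in the same registers. Such a request is expensive, because the current $b$-bit candidate must be remembered while it runs. However, a chain of recursive calls crosses each group boundary only once. Up to logarithmic factors, the space is
$$\underbrace{rb}_{\text{registers}}+\underbrace{N/b}_{\text{calls within groups}}+\underbrace{\frac{N}{rb}\cdot b}_{\text{calls across groups}},$$
and $b=r=N^{1/3}$ gives $N^{2/3}$. Appendix B contains the proof.

## 4 The Power of Rewriting

### 4.1 Context Below the Memory of the Algorithm

> ***Benefit 1:*** *Rewriting shortens the context for every sufficiently long computation.*

**Theorem 2 (AP-MDM Simulation of PRAM and MDM, Informal).** *For every PRAM program of work $W$, an AP-MDM with fixed weights and a fixed finite vocabulary gives the same answers in context*
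$$O\big(n+W^{2/3}\log^{4/3}n\big).$$
*Moreover, $\mathsf{MDM}(S)\subseteq\mathsf{APMDM}\big(O(n)+\tilde O(S^{2/3})\big)$, and likewise for ARM. The formal version is Theorem 9.*

For example, take a sequential program that runs for $n^3$ steps and builds a table with $n^3$ entries, which it probes adaptively. Both simulations of Yang et al. use context of order $n^3$, while Theorem 2 uses $\tilde O(n^2)$. The theorem is of most interest for such deep computations, since shallow ones already have small-space simulations (Fortune and Wyllie, 1978).

### 4.2 An Unconditional Separation

> ***Benefit 2:*** *AP-MDM solves problems that ARM and MDM cannot solve even with a polynomially longer context.*

**Theorem 3 (Separation, Informal).** *For every polynomially bounded $S\ge n$, there is a language in $\mathsf{APMDM}(O(S))$ on which every admissible ARM or MDM needs context $S^{3/2}/\log^{O(1)}n$ at all large input lengths. This holds even if the model has $S$ bits of weights chosen separately for each length. The formal version is Theorem 12.*

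Together with Theorem 2, this gives
$$\mathsf{MDM}(O(S))\subsetneq\mathsf{APMDM}(O(S)).$$
There is also a concrete separating problem: deciding whether a Turing machine accepts within a space bound given in unary. AP-MDM solves it in linear context, and no uniform admissible ARM or MDM solves it in context $O(n^{3/2-\varepsilon})$ (Corollary 13).

A superpolynomial gap would prove $\mathsf P\neq\mathsf{PSPACE}$, since MDM with polynomial context contains $\mathsf P$.

### 4.3 Hardness of Replaying Edits

> ***Benefit 3:*** *AP-MDM holds the result of its edits, and that result is hard to recover from a list of the edits.*

The problem PRESERVES (Allender et al., 2006) asks whether the item at position $i$ of a list survives a given sequence of insertions and deletions and ends at position $j$. Yang et al. conjectured that it is $\mathsf{NC}^1$-hard. They used this to argue that ARM cannot imitate AP-MDM edit by edit (their Theorem 6).

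**Theorem 4.** *PRESERVES is $\mathsf{NC}^1$-hard under DLOGTIME-uniform $\mathsf{AC}^0$ many-one reductions.*

Their argument therefore no longer needs the conjecture. It still uses $\mathsf{TC}^0\ne\mathsf{NC}^1$.

## 5 Conclusion

The advantage of rewriting over write-once generation is at least polynomial, and proving this requires no hardness assumption. Three questions remain. Can the exponent $2/3$ be lowered to the $1/2$ known for multitape machines? Can a polynomial saving be achieved in polynomially many steps? Does the separation extend to sampled decoding with bounded error?

## Appendix A. Related Work

Merrill and Sabharwal (2024) simulate $t\ge n$ steps of chain of thought in linear space and roughly quadratic time. Applying Williams' theorem to that time bound does not improve on linear space, and Le et al. (2026) list a near-linear time simulation as open. Li et al. (2026) and Brösamle (2026) simulate word-RAMs by chain of thought. Svete and Sabharwal (2025) relate MDM to padded looped Transformers. Erasing or remasking is used to match the space of a given computation by Yang et al. (2025a,b) and Jiang et al. (2025).

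The closest unconditional separations are those of Jiang et al. (2025) and Zhang et al. (2026). They show that revision reduces the number of rounds needed for sampling when few scratch positions are available, mostly for $\mathsf{AC}^0$ predictors. For their input–output distributions, the gap disappears with $n$ scratch positions (Zhang et al., Theorem 4.7). Theorem 3 concerns decision problems, and it allows the write-once model superlinear context, any number of rounds and any polylogarithmic-space predictor.

Hopcroft et al. (1977) simulated time $t$ in space $O(t/\log t)$. Paul and Reischuk (1981) and Halpern et al. (1986) extended this logarithmic saving to other models, including random access. Williams (2025) obtained $O(\sqrt{t\log t})$ for multitape machines, and his Remark 1.6 leaves non-oblivious random access open. Later work treats circuits (Shalunov, 2025) and one-tape machines (OpenAI, 2026). We know of no earlier polynomial saving for general word-RAMs, ARM or MDM.

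Our proof borrows several tools. Computing in occupied registers goes back to Ben-Or and Cleve (1992) and Buhrman et al. (2014). The interpolation step is due to Cook and Mertz (2024), and its application to blocks of time is due to Williams. Lemma 6 is the repeated squaring of Savitch (1970) over a field. What we add is the block polynomial (1) together with the two-scale recursion that evaluates it.

## Appendix B. Key Tool: Write-Once Recurrences in Small Space

**Definition 2 (Recurrence).** Let $F$ be a fixed deterministic machine, $a$ a read-only input, and $\sigma\ge\log_2(|a|+N+2)$ an integer. Bits $h_1,\dots,h_N$ form an *$(N,\sigma)$-recurrence* if, for each $t\le N$, the machine $F$, given $a$, $t$ and query access to $h_1,\dots,h_{t-1}$, halts with output $h_t$ using at most $\sigma$ bits of workspace.

The queries may be adaptive, and their number is unrestricted.

**Theorem 5.** *Given $a$, $N$ and $\sigma$, the last bit of an $(N,\sigma)$-recurrence can be computed in space*
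$$O\big((N\sigma)^{2/3}+\sigma^4\big).$$
*The algorithm and the implied constant depend only on $F$.*

### B.1 One Bit as a Polynomial

**Lemma 6.** *There is $k=O(\sigma)$ such that, for each prime $q$ and each $t\le N$, some polynomial $\varphi_t\in\mathbb F_q[v_1,\dots,v_{t-1}]$ has the following properties.*

1. *Its total degree is at most $2^k$.*
2. *It satisfies $\varphi_t(h_1,\dots,h_{t-1})=h_t$.*
3. *Given $a,t,q$, it can be evaluated at any $v\in\mathbb F_q^{t-1}$ in space $O(\sigma(\sigma+\log q))$, reading one coordinate of $v$ at a time.*

*Proof.* Fix $a$ and $t$. Merge the halting configurations of $F$ into two absorbing ones, for outputs $0$ and $1$. Redirect to output $0$ any transition that exceeds the space bound or queries outside $\{1,\dots,t-1\}$. Configurations are then described by $k=O(\sigma)$ bits.

Define a matrix $A_0(v)$ indexed by configurations. If $c$ queries index $i$ and has successors $c^0,c^1$ for the two answers, put
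$$A_0(v)[c,c']=(1-v_i)\,\mathbf 1[c'=c^0]+v_i\,\mathbf 1[c'=c^1].$$
If $c$ makes no query, its row is the indicator of its successor. Let $A_{e+1}=A_e^2$, and let $\varphi_t$ be the entry of $A_k$ from the initial configuration to output $1$.

Entries of $A_e$ have degree at most $2^e$. On the true history, $A_0$ is the transition matrix of $F$, and the run halts within $2^k$ steps. This proves the first two properties. For the third, evaluate
$$A_{e+1}[c,c']=\sum_{c''}A_e[c,c'']\,A_e[c'',c']$$
recursively. Each of the $k$ levels stores a constant number of configurations and field elements. ∎

### B.2 One Block as a Polynomial

Set
$$b=\lceil(N\sigma)^{1/3}\rceil,\qquad r=\lceil b/\sigma\rceil,\qquad m=\lceil N/b\rceil.$$
For $N<t\le mb$ put $h_t=0$ and $\varphi_t=0$. Let $q$ be the least prime greater than $b2^k+1$. Then $\log q=O(\sigma)$ by Bertrand's postulate, and trial division finds $q$ in space $O(\sigma)$.

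For $1\le j\le m$, block $j$ is
$$H_j=(h_{(j-1)b+1},\dots,h_{jb})\in\mathbb F_q^b,$$
and it belongs to group $\lceil j/r\rceil$. Let $I_j$ be the set of indices $i<j$ in the same group as $j$. The history before block $j$ consists of the bits $y_j$ of all earlier groups, followed by $u_j=(H_i)_{i\in I_j}$.

We treat $y_j$ as constants and replace $u_j$ by a vector $u$ of variables. Write $\operatorname{eq}(1,\alpha)=\alpha$ and $\operatorname{eq}(0,\alpha)=1-\alpha$. For $z\in\{0,1\}^b$ define
$$V_{j,z}(u)=\prod_{p=1}^{b}\operatorname{eq}\Big(z_p,\ \varphi_{(j-1)b+p}(y_j,u,z_1,\dots,z_{p-1})\Big),$$
and let
$$Q_j(u)=\sum_{z\in\{0,1\}^b}V_{j,z}(u)\,z.\tag{1}$$
Each coordinate of $Q_j$ has degree at most $b2^k<q-1$.

We claim that $Q_j(u_j)=H_j$. If $z=H_j$, every factor of $V_{j,z}(u_j)$ is $1$. Otherwise let $p$ be the first coordinate where $z$ and $H_j$ differ. The $p$-th factor evaluates $\varphi_{(j-1)b+p}$ on the true history, so that factor is $0$. This proves the claim.

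Now let $\tau$ be any vector of the same length as $u_j$. As a polynomial in $\lambda$, the vector $Q_j(u_j+\lambda\tau)$ has degree less than $q-1$ and constant term $H_j$. The sum $\sum_{\lambda\in\mathbb F_q^*}\lambda^e$ equals $-1$ for $e=0$ and $0$ for $0<e<q-1$. Hence
$$\sum_{\lambda\in\mathbb F_q^*}Q_j(u_j+\lambda\tau)=-H_j.\tag{2}$$
This includes the case $I_j=\varnothing$, where $Q_j$ is constant.

### B.3 The Algorithm

We keep $r$ global registers, each holding a vector in $\mathbb F_q^b$. Write $R[j]$ for register number $j\bmod r$. Blocks in one group have distinct registers. The following two procedures call each other.

**Procedure $\mathrm{Add}(j,\epsilon)$**, where $\epsilon\in\{+1,-1\}$. For each $\lambda\in\mathbb F_q^*$, do the following.

1. For each $i\in I_j$, set $R[i]\gets\lambda R[i]$.
2. For each $i\in I_j$, call $\mathrm{Add}(i,+1)$.
3. For each $z\in\{0,1\}^b$:
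   - Compute $\pi=V_{j,z}\big((R[i])_{i\in I_j}\big)$ one factor at a time, using Lemma 6. Whenever a bit $h_t$ of $y_j$ is needed, call $\mathrm{Bit}(t)$.
   - Set $R[j]\gets R[j]-\epsilon\pi z$.
4. For each $i\in I_j$, call $\mathrm{Add}(i,-1)$.
5. For each $i\in I_j$, set $R[i]\gets\lambda^{-1}R[i]$.

**Procedure $\mathrm{Bit}(t)$**, where $t=(j-1)b+p$ and $1\le p\le b$.

1. Save the field element $\alpha=R[j]_p$.
2. Call $\mathrm{Add}(j,+1)$, then set $\beta=R[j]_p-\alpha$.
3. Call $\mathrm{Add}(j,-1)$ and return $\beta$.

The algorithm sets all registers to zero and returns $\mathrm{Bit}(N)$.

### B.4 Proof of Theorem 5

**Correctness.** We prove the following by induction on $j$.

> For arbitrary initial register contents, $\mathrm{Add}(j,\epsilon)$ terminates. Its net effect is to add $\epsilon H_j$ to $R[j]$ and to leave every other register unchanged.

The statement for $j$ implies that, for $t$ in block $j$, the call $\mathrm{Bit}(t)$ returns $h_t$ and restores every register.

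Assume the statement for all smaller indices. Suppose an iteration of $\mathrm{Add}(j,\epsilon)$ starts with $(R[i])_{i\in I_j}=\tau$. After lines 1 and 2 these registers hold $u_j+\lambda\tau$, and $R[j]$ is unchanged.

Every call to $\mathrm{Bit}$ in line 3 concerns an earlier block. It may use $R[j]$ and the registers $R[i]$ while it runs, but it restores them before it returns the correct bit. Line 3 therefore subtracts $\epsilon Q_j(u_j+\lambda\tau)$ from $R[j]$ and has no other net effect.

Lines 4 and 5 restore $\tau$, so all iterations use the same $\tau$. By (2), the total change to $R[j]$ is $\epsilon H_j$. This completes the induction.

**Space.** The registers take $O(rb\sigma)=O(b^2+b\sigma)$ bits and are updated one coordinate at a time.

Consider the call stack at any moment. The block indices of its $\mathrm{Add}$ frames strictly decrease. So there are at most $m$ such frames, and at most $m+1$ frames of $\mathrm{Bit}$. Call an $\mathrm{Add}$ frame *heavy* if it is executing line 3.

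A frame that is not heavy stores a constant number of indices and field elements, hence $O(\sigma)$ bits. Together these frames take $O(m\sigma)=O(b^2+\sigma)$ bits, because $N\sigma\le b^3$.

A heavy frame also stores $z$, a partial product, and the workspace of Lemma 6. This is $O(b+\sigma^2)$ bits. It does not copy $u$ or $y_j$. Any call that it makes concerns a strictly earlier group, and so do all calls nested inside that one. Hence the heavy frames on the stack belong to distinct groups. Their number is at most
$$\lceil m/r\rceil\le\frac{N}{br}+2\le\frac{N\sigma}{b^2}+2\le b+2.$$
They take $O(b^2+b\sigma^2)$ bits in all.

Since $b\sigma^2\le b^2+\sigma^4$, the total space is $O(b^2+\sigma^4)=O((N\sigma)^{2/3}+\sigma^4)$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 7.** *Consider a Transformer whose tokens have $\log^{O(1)}n$ bits. Suppose its depth, width, number of heads and precision are polylogarithmic, and its weights, embeddings and rounded scalar operations are computable in polylogarithmic space from $n$ and $\theta_n$. Attention may be softmax or average-hard, and causal or bidirectional. Then greedy ARM decoding, greedy confidence-based MDM decoding and thresholded AP-MDM decoding are admissible, for any padding length and stopping rule computable in polylogarithmic space.*

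*Proof.* To compute the hidden vector at one position of one layer, scan all positions a constant number of times per head. The scans find the maximum score, the normalizer and the weighted sum. Recompute each vector of the previous layer whenever it is needed. Each level of this recursion stores polylogarithmically many bits, and there are polylogarithmically many levels.

The predicted token is found by scanning the vocabulary. The confidence rank of a position is found by counting the masked positions that precede it in confidence order, with ties broken by index. Control bits are read off the final hidden vector. ∎

**Theorem 8 (Space Bound, Formal).** *For each admissible process there are a constant $c$ and a machine with the following property. The machine receives $(\mathbf x,\theta_n,E)$, where $E\ge1$ is bounded by a fixed polynomial in $n$. If the process stops on $\mathbf x$ after at most $E$ edits, the machine returns its answer in space $O(E^{2/3}\log^c n)$.*

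*Proof.* All states have length at most $|\mathbf x_0|+E\le n^{O(1)}$. List the edits by step, and within a step from right to left. In this order they can be applied one at a time without changing the positions of the remaining edits of that step.

Encode each edit by a record of fixed length $\rho=\log^{O(1)}n$. The record holds the position $i$, the segment $s$, and a flag marking the last edit of a step. The history consists of these records, padded with blank records to a total of $E$, followed by the answer bit. It has $N=E\rho+1$ bits. We show that it is an $(N,\log^{O(1)}n)$-recurrence.

*Reading a state.* Consider the sequence produced by a prefix of the nonblank records. Its length is $|\mathbf x_0|$ plus the sum of $|s|-1$ over those records. To find its token at position $p$, go through the records backwards. At record $(i,s)$:

- if $p<i$, keep $p$;
- if $i\le p<i+|s|$, return token number $p-i+1$ of $s$;
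- otherwise, replace $p$ by $p-|s|+1$.

If no record returns a token, return $x_{0,p}$. This uses polylogarithmic space.

*Computing the next record.* Find the last flagged record. The records up to it describe a state $\mathbf x_t$, which is $\mathbf x_0$ if there is no flagged record. If the process stops at $\mathbf x_t$, the next record is blank.

Otherwise the step from $\mathbf x_t$ has at least one edit, since the process would else remain at $\mathbf x_t$ forever. Let $d$ be the number of records already written for this step. Scan the positions from right to left, computing their segments by Definition 1, and take the $(d+1)$-st edit. Continue the scan to determine its flag. Every read of $\mathbf x_t$ is answered by the procedure above.

To output one bit of a record, compute the whole record from the preceding complete records and select that bit. To output the answer bit, apply the stopping rule to the final state. All of this takes polylogarithmic space, so Theorem 5 applies. ∎

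## Appendix D. Proof of Theorem 2

We use the encoder architecture of Yang et al. (2025a), with average-hard attention, positional encoding $i\mapsto i$, and activation $\mathrm{ReGLU}(\alpha,\beta)=\alpha[\beta]_+$.

**Theorem 9 (AP-MDM Simulation, Formal).** *In each case below, $L$ is decided by a three-layer AP-MDM that starts from the unpadded input and whose weights and vocabulary do not depend on $n$.*

1. *If a PRAM decides $L$ with work $W(n)$, the context is $O(n+W^{2/3}\log^{4/3}n)$.*
2. *If a uniform admissible process decides $L$ with $E(n)$ edits, the context is $O(n)+\tilde O(E^{2/3})$.*

*The number of steps is at most exponential in the context bound.*

**Lemma 10.** *A PRAM of work $W$ can be simulated in space $O(W^{2/3}\log^{4/3}n+\log^4 n)$. In particular, this holds for a word-RAM running in time $W$.*

*Proof.* Write one record for each executed instruction, ordered by round and then by processor. It contains the round, the processor identifier, the new program counter and registers, and the address and value written, if any. Pad to $W$ records and append the answer bit. This gives $N=O(W\log n)$ bits.

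Given a prefix of the records, call a processor *active* if it has no record or its latest record does not halt it. Suppose the last record belongs to processor $i$ in round $t$. The next record belongs to the smallest active processor above $i$, in round $t$. If there is none, it belongs to the smallest active processor, in round $t+1$. The first record belongs to the first processor in the first round. Once no processor is active, all records are blank.

The chosen processor's state is in its latest record, or is its initial state. To execute a load, scan the records of strictly earlier rounds for writes to the address. Take the latest such round and, within it, the smallest identifier. If there is no such write, use the initial memory. All other instructions are computed from the processor's own state. The answer is read from the output cell by the same scan.

Each scan stores a constant number of words. The history is therefore an $(N,O(\log n))$-recurrence, and Theorem 5 gives the bound. ∎

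The next lemma uses the insert, rewrite and delete cycle of Yang et al. (2025a). We give a proof because we need fixed weights and a fixed vocabulary.

**Lemma 11.** *Every language in $\mathsf{SPACE}(s)$ is decided in context $O(n+s)$ by a three-layer AP-MDM with fixed weights and vocabulary.*

*Proof.* Take a one-tape machine for the language that uses $O(n+s)$ cells and never moves off the left end. The vocabulary has the raw input symbols $0,1$ and, separately, *cell tokens*. A cell token holds a tape symbol, together with the machine's state if the head is on that cell.

We represent a configuration by cell tokens $c_1\cdots c_\ell$ with the head not on the last cell. Its successor $c'_1\cdots c'_\ell$ is local: $c'_i$ is determined by $c_{i-1},c_i,c_{i+1}$, where a missing neighbor is a boundary symbol. We define the successor of the raw input to be the initial configuration of the same length. This is also local.

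One transition takes three steps. The first and last tokens determine which step applies.

1. *Neither end is a mask.* Every position inserts, giving $c_1\mathsf M\cdots c_\ell\mathsf M$.
2. *The last token is a mask and the first is not.* Every ordinary token is remasked. The mask at position $2i$ becomes $c'_i$, computed from positions $2i-3$, $2i-1$ and $2i+1$. The last position also inserts a mask if $c'_\ell$ carries the head. The result is $\mathsf Mc'_1\cdots\mathsf Mc'_\ell$, possibly followed by $\mathsf M$.
3. *The first token is a mask.* All masks are deleted, except that a mask in the last position becomes a blank cell.

After step 3 the head is not on the last cell. The process stops at a mask-free sequence containing a halting state, and returns that state's answer. The length is always $O(n+s)$.

It remains to implement these rules. Embed each token as a one-hot vector, with a constant coordinate $1$ and its position $j$. The first layer computes $j^2=\mathrm{ReGLU}(j,j)$.

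In the second layer, for each $\delta\in\{-3,-1,1\}$, one head at position $i$ uses the score
$$2(i+\delta)j-j^2=(i+\delta)^2-(j-i-\delta)^2.$$
Its unique maximizer is the existing position $j$ nearest to $i+\delta$. The head copies that token and $j$. With $d=j-i-\delta$, the feed-forward layer computes
$$[d+1]_+-2[d]_++[d-1]_+=\mathbf 1[d=0],$$
which tells whether position $i+\delta$ exists. Two further heads, with scores $-j$ and $j$, copy the first and last tokens.

The required token and control bits are now functions of a constant number of Boolean coordinates. The third layer computes them with one ReLU unit for each assignment to those coordinates. ReLU is available as $\mathrm{ReGLU}(1,\cdot)$. All activations are integers of logarithmic length. ∎

*Proof of Theorem 9.* Apply Lemma 11 to the machine of Lemma 10 for part 1, and to the machine of Theorem 8 for part 2. A deterministic process that stops never repeats a state. As the vocabulary is fixed, this bounds the number of steps. ∎

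## Appendix E. Proof of Theorem 3

**Theorem 12 (Separation, Formal).** *Let $n\le S(n)\le n^{O(1)}$. There is a language $L$, decided in context $O(S)$ by an AP-MDM with fixed weights and vocabulary, with the following property. For every admissible process with $|\theta_n|\le S(n)$ there is a constant $C$ such that, for all large $n$, the process fails on some input of length $n$ to give the correct answer within $S^{3/2}/\log^C n$ edits.*

*Proof.* We define $L$ by the standard halving diagonalization. A *program* is a machine description together with a read-only advice string. Fix a universal machine whose space overhead, for each fixed simulated machine, is a constant factor plus a logarithmic term. Let $D_p(\mathbf x)=1$ if the universal machine, running program $p$ on $\mathbf x$, accepts within $S(n)$ work cells. Let $D_p(\mathbf x)=0$ otherwise. For $|p|\le2S$, this value is computable in space $O(S)$, using a clock to detect loops.

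Put $K=2S+1$. For large $n$ we have $K\le2^n$. Let $\mathbf w_1,\dots,\mathbf w_K$ be the first $K$ strings of length $n$, and define bits $\beta_1,\dots,\beta_K$ in order. Among the programs of length at most $2S$ with $D_p(\mathbf w_j)=\beta_j$ for all $j<i$, let $\beta_i$ be the less frequent value of $D_p(\mathbf w_i)$, with ties resolved to $0$. The strings of length $n$ in $L$ are those $\mathbf w_i$ with $\beta_i=1$. At the finitely many lengths where $K>2^n$, let $L$ be empty.

There are fewer than $2^K$ programs, and each choice retains at most half of those remaining. So no $D_p$ with $|p|\le2S$ agrees with $L$ at length $n$.

To decide $L$, it suffices to store the bits $\beta_i$, one program, two counters of $O(S)$ bits, and the workspace for one value $D_p(\mathbf w_j)$. Hence $L\in\mathsf{SPACE}(O(S))$, and Lemma 11 gives the AP-MDM.

Now fix an admissible process. Let $c$ be its constant in Theorem 8, and put
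$$E=\big\lfloor(S/\log^{c+1}n)^{3/2}\big\rfloor.$$
Suppose the process answers all inputs of length $n$ correctly within $E$ edits. The machine of Theorem 8, with advice $(\theta_n,E)$, is then a program of length $S+O(\log n)$ that decides $L$ at length $n$ in space $O(S/\log n)$. For large $n$ its length is at most $2S$, and the universal machine runs it within $S$ cells. This contradicts the construction of $L$. So $C=3(c+1)/2$ works. ∎

Theorem 3 follows because the number of edits of an ARM or MDM is at most its context.

**Corollary 13.** *Let $L_*$ consist of the triples $\langle M,\mathbf y,1^k\rangle$ such that $|\mathbf y|\le k$ and the deterministic one-tape machine $M$, with tape symbols $0$, $1$ and blank, accepts $\mathbf y$ within $k$ cells. Then $L_*\in\mathsf{APMDM}(O(n))$. For every $\varepsilon>0$, no uniform admissible process decides $L_*$ with $O(n^{3/2-\varepsilon})$ edits.*

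*Proof.* A clocked simulation decides $L_*$ in linear space, so Lemma 11 gives the first claim.

For the second, we may assume that $\varepsilon<1/2$ is rational. Every language in $\mathsf{SPACE}(O(n))$ reduces to $L_*$ by a logarithmic-space map $\mathbf y\mapsto\langle M,\mathbf y,1^{O(|\mathbf y|)}\rangle$ of linear output length. A process as in the statement would, by Theorem 8, place all these languages in space $\tilde O(n^{1-2\varepsilon/3})$. This contradicts the space hierarchy theorem. ∎

## Appendix F. Proof of Theorem 4

Number list positions from $0$. The update $\mathrm{insert}(p)$ places a new item at position $p$, and $\mathrm{delete}(p)$ removes the item there.

We reduce from evaluating a complete binary NAND tree of depth $d$, given its $2^d$ leaf bits. This is a standard $\mathsf{NC}^1$-complete problem. Indeed, uniform $\mathsf{NC}^1$ equals alternating logarithmic time (Ruzzo, 1981; Barrington et al., 1990), whose computation trees can be made complete and strictly alternating, and an OR of ANDs is a NAND of NANDs.

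We store intermediate values in the digits of an item's position and erase them as in Bennett (1973). That order-preserving maps might suffice is suggested by the hardness of the word problem of Thompson's group $F$ (Bartholdi et al., 2020).

**Digits as Registers.** Take a list of length $4^{d+1}$. Write positions in base $4$ as $r_0r_1\cdots r_d$, with $r_0$ most significant. A *level-$h$ interval* consists of all positions with given digits $r_0,\dots,r_{h-1}$. Its length is $4u$, where $u=4^{d-h}$.

Let $f$ and $l$ be the first and last positions of such an interval. A *shift by $+1$* repeats the pair $\mathrm{delete}(l),\mathrm{insert}(f)$ exactly $u$ times. A *shift by $-1$* repeats $\mathrm{delete}(f),\mathrm{insert}(l)$ exactly $u$ times.

A shift by $\epsilon$ preserves the length of the list and the positions of all items outside the interval. An item inside survives if $r_h+\epsilon\in\{0,1,2,3\}$. In that case its digit $r_h$ changes by $\epsilon$ and its other digits stay the same.

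**Evaluating the Tree.** For a node $v$ of height $h$ and $\epsilon=\pm1$, define an update sequence $\Pi(v,\epsilon)$. If $v$ is a leaf of value $1$, it shifts the level-$0$ interval by $\epsilon$. If $v$ is a leaf of value $0$, it does nothing. If $v$ has children $v_0,v_1$, then
$$\Pi(v,\epsilon)=\Pi(v_0,+1);\ \Pi(v_1,+1);\ G_{h,\epsilon};\ \Pi(v_1,-1);\ \Pi(v_0,-1),$$
where $G_{h,\epsilon}$ shifts by $\epsilon$ every level-$h$ interval with $r_{h-1}\le1$.

Suppose an item has $r_0=\dots=r_{h-1}=0$ and $r_h+\epsilon\operatorname{val}(v)\in\{0,1,2,3\}$. We claim that it survives $\Pi(v,\epsilon)$, and that the only net change is the addition of $\epsilon\operatorname{val}(v)$ to $r_h$.

For leaves this holds by definition. For an internal node, induction shows that the first two parts set $r_{h-1}=\operatorname{val}(v_0)+\operatorname{val}(v_1)$. This sum is at most $1$ exactly when $\operatorname{val}(v)=1$, so $G_{h,\epsilon}$ makes the required change to $r_h$. By induction again, the last two parts return $r_{h-1}$ to $0$. This proves the claim.

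Thus $\Pi(\mathrm{root},+1)$ takes the item at position $0$ to position $1$ if and only if the tree evaluates to $1$.

**Uniformity.** Index pairs of updates lexicographically by $(\alpha,p)$, where $\alpha\in\{0,\dots,7\}^d$ and $p$ is a list position. Read $\alpha$ from the left, starting at the root with sign $+1$.

- Digits $0,1,3,4$ enter the four recursive calls above, respectively, with their signs.
- Digit $2$ selects $G_{h,\epsilon}$ if all remaining digits of $\alpha$ are $0$, and selects nothing otherwise.
- Digits $5,6,7$ select nothing.
- Reaching a leaf selects that leaf's shift, if its value is $1$.

Suppose a level-$h$ operation is selected, $p$ lies in an interval that it shifts, and digit $r_h$ of $p$ is $0$. Then output one update pair of that shift. There are exactly $u$ such $p$ in each shifted interval. In every other case output the idle pair $\mathrm{insert}(0),\mathrm{delete}(0)$.

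The result is $\Pi(\mathrm{root},+1)$ with idle pairs added. It has $8^d4^{d+1}$ pairs, which is polynomial in $2^d$. The endpoints of an interval are obtained by overwriting the last digits of $p$ with $0$ or with $3$. Each update is therefore computable from its index in $O(d)$ time, with at most one query to a leaf. With fixed-width encodings of the updates, this is a DLOGTIME-uniform $\mathsf{AC}^0$ many-one reduction. ∎
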